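# On the Duality and Monotonicity of Markov-Modulated Multiplicative Lindley-type Recursions with Negative Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recursion $W_{n+1}=[V_nW_n+Y_n(V_n)]^+$, whose integrable input is driven by a finite-state Markov chain. The multipliers are i.i.d., independent of that chain, integrable, nonzero, at most one, and negative with positive probability, so the recursion is not monotone. We ask which stationary performance measures must nevertheless increase when the input becomes larger or more variable. The mean does so for all inputs if and only if $\mathbb E|V|\le1$. For inputs that do not depend on the multiplier, the threshold is $\mathbb EV^-\le1$. Under either condition we construct a dual recursion, which yields an exact identity for the difference of two stationary means. We also determine all costs $c$ for which $\mathbb Ec(W)$ is monotone under the stochastic or the increasing convex order, and, for inputs that do not depend on the multiplier, under the latter order. When $V=\pm1$ and the input may depend on the sign, only the nondecreasing affine costs have this property. Applications concern copula dependence, cross-correlation and bounds that hold for every modulation.

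## 1 Introduction

The subject of this work is the comparison of stationary solutions of

$$W_{n+1}=[V_nW_n+Y_n(V_n)]^+,\tag{1}$$

where the input $Y_n(\cdot)$ is modulated by a Markov chain and $V_n$ may be negative. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

Dimitriou [5] derived stationary transforms for two versions of (1). In Model I, $V_n$ equals $1$, equals $a\in(0,1)$, or is negative, and the input does not depend on $V_n$. In Model II, $V_n=\pm1$ and each sign has its own input. As stressed in [5], negative multipliers block the direct use of monotonicity and duality. Yet the means computed there increase with the service times and are ordered by cross-correlation.

This raises a question that transforms do not answer: *does more work, or more variable work, always increase the stationary workload, and in what sense?*

There is good reason for doubt. Let $V\equiv-b$ and feed an empty system the inputs $x$ and $1$, with $0\le bx\le1$. The workloads are $x$ and $1-bx$, so raising $x$ lowers the second one. It even lowers their sum when $b>1$. We show that in stationarity the question has an exact answer in terms of $\mathbb EV^+$ and $\mathbb EV^-$.

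### 1.1 Related work

Stability of the scalar recursion was studied by Whitt [15]. Exact solutions under distributional assumptions were given in [14] for $V\equiv-1$, in [4] for random signs, and in [3] for more general multipliers.

For $V\equiv1$, the stationary waiting time is increasing in the input for both the stochastic and the increasing convex order; see [11]. Dependence between service and interarrival times was compared in [2, 10]. Rolski [12] proved Ross's conjecture that averaging a doubly stochastic Poisson arrival rate lowers the mean workload. These results rest on the monotonicity of $w\mapsto[w+y]^+$. For $V\equiv-1$, (1) is the recursion for maximum weight matchings on a path (cf. [6]), which gives monotonicity of the mean in that case. We know of no comparison theorem for multipliers of both signs.

The dualities of Siegmund [13] and of Asmussen and Sigman [1] require monotone dynamics. Kolokoltsov [7] studied duality with respect to $[w-u]^+$, the function that we use. His theory requires the expected value of this function to be nondecreasing in the initial state, which fails for (1) in general.

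Two further ideas are borrowed. Propagating inequalities through finite-horizon value functions is a standard method [8]. Test functions whose slopes have a bounded ratio were introduced in decision theory by Leshno and Levy [9].

### 1.2 Contribution

First, we construct a dual of (1) when $\mathbb E|V|\le1$, and also when $\mathbb EV^-\le1$ and the input does not depend on the multiplier. It runs backwards in time with reciprocal, size-biased multipliers. It gives an exact comparison identity for stationary means (Theorem 1).

Second, for $V\le1$ we characterize the monotone costs (Theorem 4). For general inputs, a cost is monotone under the stochastic order exactly when its slopes are nonnegative and the smallest is at least $\mathbb EV^-/(1-\mathbb EV^+)$ times the largest. The threshold $\mathbb E|V|=1$ is sharp even without modulation (Theorem 7).

Third, we apply these results to [5]. Model I has three regimes, in which all increasing convex costs, the mean but no higher moment, or no nonconstant convex cost is monotone. In Model II the mean is monotone for every $p=\mathbb P(V=1)<1$ and every background chain, and it is essentially the only such expected cost. Thus strengthening the Farlie–Gumbel–Morgenstern (FGM) dependence of [5] never raises the mean, although it can raise any given higher moment.

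### 1.3 Structure of the paper

Section 2 fixes the setting and Section 3 contains the general results. Sections 4 and 5 treat Models I and II, Section 6 gives examples, and Section 7 concludes. The converse statements are proved in the appendices.

## 2 Model description and preliminaries

Let $\{Z_n\}$ be a stationary, irreducible, aperiodic Markov chain on $\{1,\dots,N\}$, with transition matrix $P=(p_{ij})$ and stationary law $\pi$. The $V_n$ are i.i.d. copies of $V$, and throughout

$$\mathbb P(V<0)>0,\qquad \mathbb P(V=0)=0,\qquad \alpha:=\mathbb EV^+<1,\qquad \beta:=\mathbb EV^-<\infty.\tag{2}$$

The input is $Y_n(v)=y_{Z_nZ_{n+1}}(\xi_n,v)$, where the $y_{ij}$ are measurable and the $\xi_n$ are i.i.d. copies of $\xi$. The sequences $\{Z_n\}$, $\{V_n\}$, $\{\xi_n\}$ are independent. We assume that $Y_{ij}:=y_{ij}(\xi,V)$ is integrable. The input is called *free* if $y_{ij}(\xi,v)$ does not depend on $v$. No rationality of transforms is assumed.

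The chain $(W_n,Z_n)$ has the Feller transition operator

$$\mathcal Pf(w,i)=\sum_jp_{ij}\,\mathbb Ef\big([Vw+Y_{ij}]^+,j\big).$$

Iterating $W_{n+1}\le V_n^+W_n+Y_n(V_n)^+$ bounds $W_n$ by $V_0^+\cdots V_{n-1}^+W_0$ plus a variable of mean at most $\max_{i,j}\mathbb EY_{ij}^+/(1-\alpha)$. The product tends to zero in probability. Hence a stationary law exists, by the Krylov–Bogolyubov theorem, and every stationary law has finite mean.

The stationary law is unique if $p_{ij}\mathbb P(V<0,Y_{ij}\le0)>0$ for some $i,j$, since $(0,j)$ is then reached from every state. Our positive results hold for every stationary law.

We write $(W,Z_0)$ for a stationary pair and $Y=Y_{Z_0Z_1}$. Primes refer to a second system, which has the same background chain unless stated otherwise. Given $Z_0$, the workloads $W,W'$ are independent of $Z_1$ and of the generic multipliers and noises.

Recall that $X\le_{\rm st}X'$, $X\le_{\rm icx}X'$ and $X\le_{\rm sm}X'$ mean $\mathbb Ef(X)\le\mathbb Ef(X')$ for all nondecreasing, nondecreasing convex and supermodular $f$, respectively, whenever the expectations exist.

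## 3 The general case: duality and monotonicity

### 3.1 The dual recursion

For bounded Borel $f$ and $u\ge0$, put

$$Q_{ij}f(u)=f(0)+\mathbb E\Big(|V|\Big\{f\Big(\Big[\frac{u-Y_{ij}}V\Big]^+\Big)-f(0)\Big\}\Big).$$

**Theorem 1.** *Suppose that $\mathbb E|V|\le1$, or that the input is free and $\beta\le1$. Then each $Q_{ij}$ is a probability kernel on $[0,\infty)$, and there are integrable $U_1,\dots,U_N\ge0$ such that, for all bounded Borel $f$,*

$$\mathbb Ef(U_i)=\sum_jp_{ij}\,\mathbb EQ_{ij}f(U_j).\tag{3}$$

*Take them independent of everything else, and set $U=U_{Z_1}$. Then*

$$(1-\alpha)\,\mathbb EW=\mathbb E[Y-U]^+=\mathbb P(V<0)\,\mathbb EU+\mathbb E(Y;V>0).\tag{4}$$

*Moreover, for any second system with integrable multiplier and input, and with $\mathbb E(V')^+<1$,*

$$(1-\alpha)(\mathbb EW'-\mathbb EW)=\mathbb E[V'W'+Y'-U]^+-\mathbb E[VW'+Y-U]^+.\tag{5}$$

**Proof.** *Step 1: The dual chain.* The kernel $Q_{ij}(u,\cdot)$ has total mass one. Its restriction to $(0,\infty)$ is a positive measure of mass $\mathbb E(|V|;(u-Y_{ij})/V>0)\le\mathbb E|V|$. For a free input, this mass equals $\alpha\mathbb P(Y_{ij}<u)+\beta\mathbb P(Y_{ij}>u)$. Under either hypothesis it is at most one, so $Q_{ij}$ is a probability kernel. It is Feller by dominated convergence, and its mean is

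$$\mathbb E([u-Y_{ij}]^+;V>0)+\mathbb E([Y_{ij}-u]^+;V<0)\le\mathbb P(V>0)\,u+\mathbb E|Y_{ij}|.\tag{6}$$

Consider the chain that, from $(u,j)$, chooses $i$ with probability $\pi_ip_{ij}/\pi_j$ and then moves $u$ according to $Q_{ij}$. By (6), its means stay bounded when it starts at $u=0$. It therefore has a stationary law with finite mean, whose second marginal is $\pi$. The conditional laws given the background state satisfy (3).

*Step 2: A pointwise identity.* Let $w,u\ge0$, $v\ne0$ and $t=(u-y)/v$. Then

$$[vw+y-u]^+-[y-u]^+=|v|\,[w-t^+]^+-v^-w.\tag{7}$$

Indeed, for $v>0$ the left side is $v([w-t]^+-t^-)=v[w-t^+]^+$. For $v<0$ it is $|v|([t-w]^+-t^+)=|v|([w-t^+]^+-w)$.

Put $g(w,i)=\mathbb E[w-U_i]^+$. Since $U_j\ge0$, we have $\mathcal Pg(w,i)=\sum_jp_{ij}\mathbb E[Vw+Y_{ij}-U_j]^+$. Apply (3) to $f(u)=[w-u]^+$ and use (7). This gives

$$g(w,i)=(1-\alpha)w+\mathcal Pg(w,i)-\mathcal Pg(0,i).\tag{8}$$

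*Step 3: Integration.* Integrating (8) against the law of $(W,Z_0)$ gives the first equality in (4). Now integrate it against the law of $(W',Z_0)$. Since $\mathbb Eg(W',Z_0)=\mathbb E\mathcal P'g(W',Z_0)$, we obtain (5).

Finally, by monotone convergence (3) holds for $f(u)=u$. The left side of (6) then yields $\mathbb EU=\mathbb E[Y-U]^++\mathbb E(U-Y;V>0)$. As $U$ is independent of $V$, the second equality in (4) follows. ∎

**Remark 2.** When $\mathbb E|V|\le1$, the dual is again a recursion of type (1), driven by the reversed background chain. With probability $|v|\,\mathbb P(V\in dv)$ it uses the multiplier $1/v$ and the input $-Y_n(v)/v$. With the remaining probability $1-\mathbb E|V|$ it jumps to zero.

**Corollary 3.** *Assume the hypotheses of Theorem 1.*

*(a) If $Vw+Y_{ij}\le_{\rm icx}V'w+Y'_{ij}$ for all $w\ge0$ and all $i,j$, then $\mathbb EW\le\mathbb EW'$. The same holds with both inequalities reversed.*

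*(b) If $V'=V$, then*

$$|\mathbb EW'-\mathbb EW|\le\frac1{1-\alpha}\sum_{i,j}\pi_ip_{ij}\,\mathbb E\sup_t\big|\mathbb E\big([Y'_{ij}-t]^+-[Y_{ij}-t]^+\mid V\big)\big|.$$

**Proof.** In (5), condition on $(Z_0,Z_1,W',U)$, and for (b) also on $V$. ∎

### 3.2 Monotone costs

Fix the law of $V$. A *cost* is a locally bounded Borel function $c:[0,\infty)\to\mathbb R$. We call it *st-monotone* if $\mathbb Ec(W)\le\mathbb Ec(W')$ holds, whenever both sides are finite, for every background chain and all inputs satisfying

$$y_{ij}(\xi,v)\le_{\rm st}y'_{ij}(\xi,v)\qquad\text{for all }i,j\text{ and almost all }v.$$

The term *icx-monotone* is defined in the same way with $\le_{\rm icx}$.

Let $\mathcal L(k)$ be the set of costs for which some $L\in[0,\infty)$ satisfies

$$kL\le\frac{c(w')-c(w)}{w'-w}\le L,\qquad0\le w<w'.$$

Thus $\mathcal L(1)$ consists of the nondecreasing affine functions, and $\mathcal L(k)$ consists of the constants when $k>1$. Define

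$$\kappa=\frac{\beta}{1-\alpha},\qquad\kappa_0=\frac{(\beta-\alpha)^+}{1-\alpha}.$$

Note that $\kappa\le1$ if and only if $\mathbb E|V|\le1$, and $\kappa_0\le1$ if and only if $\beta\le1$.

**Theorem 4.** *Assume (2) and $V\le1$.*

*(a) A cost is st-monotone if and only if it belongs to $\mathcal L(\kappa)$.*

*(b) A cost is icx-monotone if and only if it is convex and belongs to $\mathcal L(\kappa)$.*

*(c) A cost is icx-monotone over free inputs if and only if it is nondecreasing and convex, with $c'(0)\ge\kappa_0\,c'(\infty)$. Here $c'$ is the right derivative and $0\cdot\infty=0$.*

*The "if" parts do not need $V\le1$. For the "only if" parts, three background states suffice.*

The "only if" parts are proved in Appendix A. The "if" parts rest on the following lemma.

Let $\mathbf y=(y_0,y_1,\dots)$ be deterministic functions with $\mathbb E|y_k(V)|<\infty$. Run (1) with this input from $W_0=w$, and set

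$$H_n(w;\mathbf y)=\mathbb E\sum_{k=0}^{n-1}c(W_k).$$

**Lemma 5.** *Suppose that $c\in\mathcal L(\kappa)$, or that $c\in\mathcal L(\kappa_0)$ is convex and the $y_k$ are constants. Let $L$ be the corresponding slope bound and $\Lambda=L/(1-\alpha)$. Then all difference quotients of $H_n(\cdot;\mathbf y)$ lie in $[0,\Lambda]$. If $c$ is convex, then $H_n$ is jointly convex in $(w,\mathbf y)$.*

**Proof.** We use induction, starting from $H_0=0$. Write

$$H_{n+1}(w;\mathbf y)=c(w)+\psi(w),\qquad\psi(w)=\mathbb E\varphi(Vw+y_0(V)),\qquad\varphi(x)=H_n(x^+;y_1,y_2,\dots).$$

The difference quotients of $\varphi$ lie in $[0,\Lambda]$, so those of $\psi$ lie in $[-\beta\Lambda,\alpha\Lambda]$. Since $L+\alpha\Lambda=\Lambda$ and $\beta\Lambda=\kappa L$, the slope bounds propagate in the first case.

If $c$ is convex, then $H_n$ is jointly convex and nondecreasing in its first argument. Substituting the convex function $[vw+y_0(v)]^+$ of $(w,\mathbf y)$ for that argument preserves joint convexity.

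In the second case, Jensen's inequality gives

$$\psi(w)-\psi(0)\ge\varphi(w\,\mathbb EV+y_0)-\varphi(y_0)\ge-(\beta-\alpha)^+\Lambda w=-\kappa_0Lw.$$

Since $\psi$ is convex, all its difference quotients are at least $-\kappa_0L$. This closes the induction. ∎

**Proof of the "if" parts of Theorem 4.** First let $c$ be as in Lemma 5. Put $\mathbf Y=(Y_k(\cdot))_{k\ge0}$ and $h_n(w,i)=\mathbb E(H_n(w;\mathbf Y)\mid Z_0=i)$, so that $h_{n+1}=c+\mathcal Ph_n$. Stationarity gives $\mathbb Eh_n(W,Z_0)=n\,\mathbb Ec(W)$. By the lemma, this exceeds $\mathbb EH_n(0;\mathbf Y)$ by an amount in $[0,\Lambda\mathbb EW]$. Hence

$$\mathbb Ec(W)=\lim_{n\to\infty}n^{-1}\,\mathbb EH_n(0;\mathbf Y).\tag{9}$$

The function $x\mapsto h_n(x^+,j)$ is nondecreasing, and it is convex if $c$ is. The ordering of the inputs therefore gives $\mathcal Ph_n\le\mathcal P'h_n$, whence

$$\mathbb Eh_{n+1}(W',Z_0)\le\mathbb Ec(W')+\mathbb Eh_n(W',Z_0).$$

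Thus $\mathbb EH_n(0;\mathbf Y)\le\mathbb Eh_n(W',Z_0)\le n\,\mathbb Ec(W')$, and (9) gives the claim.

The remaining case is (c) with $\kappa_0=0$ and $c'(\infty)=\infty$. Continue $c$ along its tangent beyond a point $m$, apply the above, and let $m\to\infty$. ∎

Joint convexity also gives a Ross-type bound.

**Corollary 6.** *Let $c\in\mathcal L(\kappa)$ be convex, or let the input be free and $c\in\mathcal L(\kappa_0)$ be convex. Let $\bar W$ be stationary for the unmodulated input $\bar y(\xi,v)=\sum_{i,j}\pi_ip_{ij}\,y_{ij}(\xi,v)$. Then $\mathbb Ec(\bar W)\le\mathbb Ec(W)$.*

**Proof.** In (9), apply Jensen's inequality to the background path, conditionally on $\{\xi_k\}$. ∎

The next result shows that the main obstructions are not caused by modulation.

**Theorem 7.** *Assume (2) and $V\le1$.*

*(a) If $\mathbb E|V|>1$, there are unmodulated inputs $Y\le Y'$, each with a unique stationary law, such that $\mathbb EW'<\mathbb EW$.*

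*(b) If $|V|=1$, every cost that is st-monotone over unmodulated inputs is nondecreasing and affine.*

**Proof.** See Appendix B. ∎

## 4 Model I: The mixed case

Here $V$ equals $1$ with probability $p_1$, equals $a\in(0,1)$ with probability $p_2$, and is negative with probability $p_3>0$. The input $S_n-A_{n+1}$ is free. Thus $\alpha=p_1+ap_2$ and $\beta=p_3\,\mathbb E(|V|\mid V<0)$.

**Corollary 8.** *For free inputs ordered by $\le_{\rm icx}$, Model I has three regimes.*

1. *If $\beta\le\alpha$, then always $W\le_{\rm icx}W'$.*
2. *If $\alpha<\beta\le1$, then always $\mathbb EW\le\mathbb EW'$, but no moment of order greater than one is monotone.*
3. *If $\beta>1$, no nonconstant cost is monotone. The mean can even decrease when a service time is lengthened.*

*Moreover, let $V\in[-1,1]$ and keep the free input fixed. Then $\mathbb EW$ is at least the mean for the constant multiplier $\mathbb EV$. It is at most the mean for a multiplier that equals $1$ with probability $(1+\mathbb EV)/2$ and $-1$ otherwise.*

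**Proof.** The regimes follow from Theorem 4(c). The last assertion of regime 3 is Step 3 of Appendix A, with service times $x,t,0$ and interarrival times $M,0,0$ in the three states. The bounds follow from Corollary 3(a), because $V$ lies between these two multipliers in the convex order. ∎

## 5 Model II: The random-sign case

Now $\mathbb P(V=1)=p$ and $\mathbb P(V=-1)=q=1-p>0$, with

$$Y_n(1)=S_n-A_{n+1},\qquad Y_n(-1)=D_{n+1}-C_n.$$

The four times are integrable, and those with index $n$ have laws determined by $Z_n$. Since $\kappa=1$ for every $p$, this model lies exactly on the threshold. By Theorems 4 and 7, the mean is icx-monotone, and every st-monotone cost is affine.

**Corollary 9.** *(a) Let $\widehat W$ be stationary for the system obtained by reversing the background chain and replacing $S-A$ by $A-S$, with $D-C$ unchanged. Then*

$$\mathbb EW-\mathbb E\widehat W=\frac pq\,(\mathbb ES-\mathbb EA).$$

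*(b) Given $(Z_n,Z_{n+1})$, let the pairs $(S_n,A_{n+1})$ and $(D_{n+1},C_n)$ have fixed marginals. Then $\mathbb EW$ does not increase when their copulas increase pointwise. In particular, it is nonincreasing in the FGM parameter $\eta$.*

**Proof.** (a) By Remark 2 this system is the dual, so (4) applies.

(b) If $(S,A)$ has marginals $F_S,F_A$ and copula $K$, then

$$\mathbb E[S-A-t]^+=\int_{\mathbb R}\big\{F_A(x-t)-K(F_S(x),F_A(x-t))\big\}\,dx.\tag{10}$$

The same formula holds for $D-C$. Now apply Corollary 3(a). ∎

Corollary 3(b) also controls phase-type approximations in this model. Suppose that $D\equiv d$ is replaced by an independent Erlang-$k$ variable $D'$ with mean $d$. Then the stationary mean changes by at most $\mathbb E[D'-d]^+\le d/(2\sqrt k)$, whatever $p$, $P$ and the other times are.

We turn to cross-correlation, that is, dependence among the times attached to the same background state.

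**Theorem 10.** *Consider two versions of Model II with the same $p$. In each, let the background states be i.i.d. and let all times be conditionally independent given the background sequence. Put $\Xi_n=(-A_n,D_n,S_n,C_n)$. If $\Xi_0\le_{\rm sm}\Xi_0'$, then $\mathbb EW\le\mathbb EW'$.*

**Proof.** Take $c(w)=w$. The vectors $\Xi_k$ are i.i.d., and $H_n(0;\mathbf Y)$ is a Lipschitz function of finitely many of them. We claim that it is supermodular in each $\Xi_k$.

Fix the other vectors and $V_0,\dots,V_{k-1}$. The workloads before time $k$ do not involve $\Xi_k$, while $W_k$ is a nondecreasing function of just one of $-A_k$ and $D_k$. For $k<n$, the expected remaining cost is

$$W_k+p\,\varphi(W_k+S_k-A_{k+1})+q\,\varphi(D_{k+1}-W_k-C_k),$$

where $\varphi$ is convex by Lemma 5 and does not involve $\Xi_k$. A convex function of a sum of nondecreasing functions of distinct coordinates is supermodular, which proves the claim.

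Replace the $\Xi_k$ by the $\Xi_k'$ one at a time and use (9). ∎

In this setting, positive dependence between $D_n$ and $C_n$ works to raise the mean. By Corollary 9, positive dependence between $D_{n+1}$ and $C_n$ works to lower it.

## 6 Examples

We first record a standard computation for Model II with $N=1$ and $D\sim\exp(\mu)$ independent of $C$; cf. [4]. Let $T_k$ be the random walk with increments $S-A$, and let $\tau$ be independent of it with $\mathbb P(\tau=k)=qp^k$, $k\ge0$. Set

$$M_-=-\min_{k\le\tau}T_k,\qquad M_+=T_\tau+M_-.$$

By the Wiener–Hopf factorization, $M_+$ and $M_-$ are independent. By Spitzer's identity, $\mathbb EM_+=\sum_{k\ge1}p^k\,\mathbb ET_k^+/k$.

Decomposing at the last negative multiplier gives $W\overset d=M_++[D-C-W-M_-]^+$, with independent variables on the right. By lack of memory, the last term is $\exp(\mu)$ with some probability $b$ and zero otherwise. Thus $\mathbb Ee^{-\mu W}=(1-b/2)\,\mathbb Ee^{-\mu M_+}$, and

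$$\mathbb EW=\mathbb EM_++\frac b\mu,\qquad b=\frac{2\rho}{2+\rho},\qquad\rho=\mathbb Ee^{-\mu C}\,\mathbb Ee^{-\mu M_+}\,\mathbb Ee^{-\mu M_-}.\tag{11}$$

### 6.1 Example 1: The experiments of [5]

In Example 1 of [5], $p=0.6$, $\pi=(3/7,4/7)$, and all times are conditionally exponential. Write each time as its state-dependent mean multiplied by a unit exponential variable. The averaged system of Corollary 6 then has exponential $S$ and $D$ of rate $\mu=35/8$, exponential $A$ of rate $\lambda=42/17$, and exponential $C$ of mean $25/168$.

Let $-R<0<R'$ be the roots of $(\mu+s)(\lambda-s)=p\mu\lambda$. Then

$$\mathbb Ee^{-sM_+}=\frac{R(\mu+s)}{\mu(R+s)},\qquad\mathbb Ee^{-sM_-}=\frac{R'(\lambda+s)}{\lambda(R'+s)}.$$

Formula (11) gives $\mathbb EW\ge0.1455$ for *every* background chain with this stationary law. The values computed in [5] range from $0.14775$ to $0.15183$.

Next take Example 2 of [5] with i.i.d. background states. States 2 and 4 have shorter interarrival times and longer times $D$ than states 1 and 3, and $C$ has the same law in all states. Passing from service means proportional to $(2,1,2,1)$ to $(1,2,1,2)$ therefore increases $\Xi_0$ in the supermodular order. By Theorem 10, negative cross-correlation gives at least as large a mean as positive cross-correlation, for every load and every $p<1$.

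### 6.2 Example 2: FGM dependence and higher moments

Let $N=1$, $0<p<1$, $C=0$ and $D\sim\exp(1)$. Let $(S,A)=\varepsilon(S^0,A^0)$, where $S^0,A^0$ are unit exponentials joined by the FGM copula with parameter $\eta$.

By symmetry, $M_+$ and $M_-$ have the same law, with mean $\varepsilon m(\eta)$, say. By (10), each term of Spitzer's series is nonincreasing in $\eta$, and $\mathbb E[S^0-A^0]^+=1/2-\eta/12$. Hence $m$ is strictly decreasing.

From (11), $b=\frac23-\frac89\varepsilon m(\eta)+O(\varepsilon^2)$. The decomposition of $W$ then gives

$$\mathbb EW=\frac23+\frac{\varepsilon m(\eta)}9+O(\varepsilon^2),\qquad\frac{\mathbb EW^k}{k!}=\frac23-\frac{2\varepsilon m(\eta)}9+O(\varepsilon^2),\quad k=2,3,\dots.$$

Fix $k\ge2$ and $\eta<\eta'$. For small $\varepsilon$, passing from $\eta$ to $\eta'$ strictly lowers the mean and strictly raises the $k$th moment. Thus Corollary 9(b) does not extend to higher moments, even within the FGM model of [5].

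## 7 Concluding remarks and suggestions for future research

Under (2) and $V\le1$, the monotonicity that survives negative multipliers is governed by $\mathbb EV^+$ and $\mathbb EV^-$ alone. Three questions remain.

(a) For free inputs, we have not characterized the st-monotone costs that are not convex.

(b) For free inputs with $N=1$, the exact threshold for the mean is not known to us.

(c) Multipliers that depend on the background state need a different criterion. For instance, repeating the pairs $(V,Y)=(1,x),(-1,1),(1,0),(-1,0)$, with $0\le x\le1$, gives a total workload of $2-x$ per cycle, although $|V|=1$.

## Appendix A: Proof of the "only if" parts of Theorem 4

Fix $r\in(0,1)$ and take the chain with

$$p_{12}=p_{23}=1,\qquad p_{33}=r,\qquad p_{31}=1-r.$$

Let $Y_{12}=X$ be bounded, nonnegative and independent of $V$. Let $y_{23},y_{33}$ be deterministic functions of $v$, and let $Y_{31}=-M$.

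In each case below, $V\le1$ allows us to choose $M$ so large that the workload started from $(0,1)$ stays in $[0,M]$. It is then zero at every visit to state 1. The stationary law is unique, and the renewal-reward theorem gives

$$\mathbb Ec(W)=\pi_1\Big\{c(0)+\mathbb Ec(X)+\sum_{k\ge0}r^k\,\mathbb Ec(R_k)\Big\},\tag{12}$$

where $R_0=[V_0X+y_{23}(V_0)]^+$ and $R_k=[V_kR_{k-1}+y_{33}(V_k)]^+$.

**Step 1: Monotonicity and convexity.** Take $y_{23}=y_{33}=-M$. This input is free, and $R_k=0$. Comparing two constant values of $X$ shows that $c$ is nondecreasing. For an icx-monotone cost, comparing a two-point $X$ with its mean shows that $c$ is convex.

**Step 2: Parts (a) and (b).** An icx-monotone cost is st-monotone, so it suffices to treat an st-monotone $c$. Fix $x,t\ge0$, $\delta>0$, and $B$ with $\mathbb P(-B\le V<0)>0$. Set

$$y_{23}(v)=\begin{cases}t-v(x+\delta),&-B\le v<0,\\-M,&\text{otherwise},\end{cases}\qquad y_{33}(v)=\begin{cases}t(1-v),&v>0,\\0,&v<0.\end{cases}$$

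Let $G_k=V_0^-1_{\{V_0\ge-B\}}V_1^+\cdots V_k^+$. On $\{G_k>0\}$, we have $R_k=t+\delta G_k$ when $X=x$, and $R_k=t$ when $X=x+\delta$. On $\{G_k=0\}$ the two values coincide, since both paths have been sent to zero at the same step. Hence (12) gives

$$\sum_{k\ge0}r^k\,\mathbb E\{c(t+\delta G_k)-c(t)\}\le c(x+\delta)-c(x).\tag{13}$$

Let $\ell\ge0$ be the infimum of the difference quotients of $c$, and let $\ell'>\ell$. Repeated bisection gives pairs $(x,\delta)$, with $\delta\to0$, for which the right side of (13) is at most $\ell'\delta$. All terms on the left are nonnegative, and the term $k=0$ shows that $c$ is right-continuous at every $t$.

Integrate (13) over $t\in[s,s']$, divide by $\delta$, and let $\delta\to0$ along these pairs. Right-continuity and Fatou's lemma yield

$$\{c(s')-c(s)\}\sum_{k\ge0}r^k\,\mathbb EG_k\le\ell'(s'-s).$$

As $r\uparrow1$ and $B\uparrow\infty$, the sum tends to $\beta/(1-\alpha)=\kappa>0$. Letting $\ell'\downarrow\ell$ shows that $c\in\mathcal L(\kappa)$, with $L=\ell/\kappa$.

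**Step 3: Part (c).** By Step 1, $c$ is nondecreasing and convex, and we may assume $\beta>\alpha$. Take the free input $X=x$, $y_{23}=t>0$, $y_{33}=0$. Then $R_k=[V_0x+t]^+\Pi_k$, where $\Pi_k=V_1^+\cdots V_k^+$.

The expression (12) is nondecreasing in $x$, so its right derivative at $x=0$ is nonnegative. By Fubini's theorem, for Lebesgue-almost every $t$ the function $c$ is differentiable at $t\Pi_k$ almost surely on $\{\Pi_k>0\}$, for every $k$. For such $t$, dominated convergence gives

$$c'(0)\ge(\beta-\alpha)\sum_{k\ge0}r^k\,\mathbb E\big(\Pi_k\,c'(t\Pi_k)\big).$$

Let $t\uparrow\infty$ and $r\uparrow1$. Since $\mathbb E\Pi_k=\alpha^k$, monotone convergence gives $c'(0)\ge\kappa_0\,c'(\infty)$. ∎

## Appendix B: Proof of Theorem 7

**(a)** Choose $B\ge1$ and $r\in(0,1)$ with $r\,\mathbb E(|V|;V\ge-B)>1$. Let $\xi$ be uniform on $[0,1]$, and call a step *regular* if $\xi\le r$ and $V\ge-B$. Put $Y=1-V$ on regular steps and $Y=-(1+B)$ otherwise. Put $Y'=Y$, except that $Y'=1$ on

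$$F=\{r<\xi\le(1+r)/2,\ V<0\}.$$

Both recursions preserve $[0,1+B]$, and both jump to zero when $\xi>(1+r)/2$ and $V<0$. Their stationary laws are therefore unique, supported on $[0,1+B]$, and charge zero.

For $x\in[0,1+B]$, let $W_n^x$ be the first recursion started at $x$. Put $\Delta_n=W_n^x-W_n^0$ and $h(x)=\sum_{n\ge0}\mathbb E\Delta_n$. The two copies merge no later than the first irregular step. Hence $h$ is bounded, $h(0)=0$, and $h(x)=x+\mathcal Ph(x)-\mathcal Ph(0)$. Integrating against the two stationary laws gives

$$\mathbb EW'-\mathbb EW=\mathbb E(\mathcal P'h-\mathcal Ph)(W')=\mathbb E\big(h([VW'+1]^+);F\big).$$

The argument of $h$ lies in $[0,1]$ on $F$, and equals $1$ when $W'=0$. It thus suffices to show that $h<0$ on $(0,1]$.

Fix $x\in(0,1]$. A regular step is a monotone map that fixes $1$. So, until the copies merge, $W_n^x$ lies between $W_n^0$ and $1$. Let $\tilde V_n$ equal $V_n$ on regular steps and $0$ otherwise.

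If $\tilde V_n\Delta_n<0$, then both values before reflection are at least $1$, so $\Delta_{n+1}=\tilde V_n\Delta_n$. Otherwise $\Delta_{n+1}\ge0$. In all cases,

$$\Delta_{n+1}^-=(\tilde V_n\Delta_n)^-=\tilde V_n^+\Delta_n^-+\tilde V_n^-\Delta_n^+.$$

Put $s_\pm=\sum_n\mathbb E\Delta_n^\pm<\infty$. Since $\Delta_0^-=0$, summation gives $(1-\mathbb E\tilde V^+)\,s_-=\mathbb E\tilde V^-\,s_+$. As $\mathbb E|\tilde V|>1$ and $s_+\ge x>0$, we conclude that $h(x)=s_+-s_-<0$.

**(b)** Fix $m>0$, $x\in[0,m]$ and $r,\varepsilon\in(0,1)$. Let $Y(1)=0$. Let $Y(-1)=X$ take the values $m,x,0$ with probabilities $r$, $(1-r)\varepsilon$ and $(1-r)(1-\varepsilon)$. This input is stochastically increasing in $x$. Its unique stationary law is supported on $[0,m]$ and solves $W\overset d=[X-W]^+$.

The function $h(w)=\{c(w)+rc(m-w)\}/(1-r^2)$ satisfies $h(w)=c(w)+rh(m-w)$ on $[0,m]$. Computing $\mathbb Eh(W)$ from the fixed-point equation gives

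$$\mathbb Ec(W)=(1-r)\big\{(1-\varepsilon)h(0)+\varepsilon\,\mathbb Eh([x-W]^+)\big\}.$$

So $\mathbb Eh([x-W]^+)$ is nondecreasing in $x$, where the law of $W$ also depends on $x$.

The fixed-point equation also gives $\mathbb P(W\notin\{0,m\})\le\varepsilon$ and $\mathbb P(W=m)=r\,\mathbb P(W=0)+O(\varepsilon)$. Hence, as $\varepsilon\downarrow0$,

$$\mathbb Eh([x-W]^+)\to\frac{h(x)+rh(0)}{1+r}.$$

It follows that $c(x)+rc(m-x)$ is nondecreasing on $[0,m]$.

Letting $r\downarrow0$ shows that $c$ is nondecreasing. Letting $r\uparrow1$ shows that $c(x)+c(m-x)$ is nondecreasing on $[0,m]$. It takes equal values at the endpoints, so it is constant. As $m$ is arbitrary, $c-c(0)$ is additive and nondecreasing, hence linear. ∎
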